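# On Ruling Out Limit Cycles in Zero-Sum Games (and in All Other Smooth Games)

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a differential equation whose trajectories approach the first-order Nash equilibria, from almost every initial condition, in every smooth game with compact convex strategy sets. The equation is autonomous, has no memory, and uses only the current strategies, gradients and Jacobian. No convexity, monotonicity or genericity of the game is assumed. After a change of time its vector field has divergence exactly one, so no limit cycle or other spurious set can attract a set of positive volume. In zero-sum games every interior differential Nash equilibrium is exponentially stable. In finite games almost every trajectory converges to a Nash equilibrium. We also give a discrete-time version that uses only gradients. Finally, we show that three customary design goals are each incompatible with this guarantee. In particular, every planar memoryless dynamics that stabilizes Nash equilibria and rests only at critical points has limit cycles in some zero-sum game whose only critical point is a strict local Nash equilibrium.

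## 1 Introduction

Gradient descent is reliable because the objective decreases along its trajectories, which therefore cannot cycle. Games offer no such quantity. Gradient-based learning in games can stop at a point that is not a local Nash equilibrium, and it can also fail to stop at all. Both failures matter in adversarial learning, and the second has long been studied in game theory and economics.

Mazumdar, Jordan and Sastry (2019) addressed the first failure in zero-sum games. Their local symplectic surgery (LSS) uses the Jacobian of the game to make a hyperbolic critical point linearly stable exactly when it is a differential Nash equilibrium. Adolphs et al. (2019) and Gupta et al. (2024) obtained related guarantees. Mazumdar et al. left open whether limit cycles can be ruled out as well. The evidence since then has been negative (Hsieh et al., 2021; Letcher, 2021; Milionis et al., 2023; Soleymani et al., 2026). The methods known to converge in general follow a path from a prescribed start, or remember where they started.

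We show that attracting limit cycles can be ruled out, in all games and without memory. Let $\omega$ be the vector of the players' gradients and $J$ its Jacobian. Let $T(z)$ be the time at which the ray $z+t\omega(z)$ leaves the strategy space. Up to a change of speed, our dynamics are

$$\dot z=-\int_0^{T(z)}\operatorname{adj}\big(I+tJ(z)\big)\,\omega(z)\,dt,$$

where $\operatorname{adj}$ is the adjugate matrix. Whatever the game, this field has divergence one away from the critical points. Volume cannot grow forever in a bounded set, so almost every trajectory must end at the critical points. To our knowledge, this is the first memoryless dynamics based on local information that converges from almost every initial condition in every game.

We also show why the usual approach to designing dynamics cannot succeed. Convergence in all zero-sum games is impossible for a memoryless flow that repels the non-Nash critical points, or that uses only the gradient at the current point. In the plane it is impossible for any such flow whose rest points are all critical points, however many derivatives it uses.

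Section 2 fixes notation, reviews earlier work and states these obstructions. Section 3 constructs the differential equation and proves convergence. Section 4 gives a discrete-time algorithm which, with a restart rule, finds local Nash equilibria and only those in nondegenerate games. Section 5 contains two examples. The obstructions are proved in Appendix A.

## 2 Preliminaries

We begin with two-player zero-sum games, in the notation of Mazumdar et al. (2019). One player minimizes a $C^3$ function $f$ over $x\in\mathbb R^{d_x}$ and the other maximizes it over $y\in\mathbb R^{d_y}$, where $d_x,d_y\ge1$. Write $z=(x,y)\in\mathbb R^d$ and

$$\omega=\begin{bmatrix}D_xf\\-D_yf\end{bmatrix},\qquad J=D\omega,\qquad S=\tfrac12(J+J^T)=\begin{bmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{bmatrix}.$$

Simultaneous gradient descent (simGD) is the flow $\dot z=-\omega(z)$. Play takes place in a compact convex set $K\subset\mathbb R^d$ with nonempty interior. The set of *critical points* is $Z=\{z\in K:\omega(z)=0\}$. A critical point is *nondegenerate* if $\det J\neq0$ there.

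**Definition 1** (Ratliff et al., 2016). A critical point is a *differential Nash equilibrium* (DNE) if $S\succ0$ there.

A DNE is a strict local Nash equilibrium. The eigenvalues of $J$ at a DNE have positive real parts, so $\det J>0$. An interior critical point at which $S$ has a negative eigenvalue is not a local Nash equilibrium.

**Definition 2.** A *memoryless rule of order $k$* assigns to every game the equation

$$\dot z=-H\big(z,f(z),Df(z),\dots,D^kf(z)\big),\qquad z\in\operatorname{int}K.$$

The function $H$ does not depend on the game. It is locally Lipschitz, except possibly at arguments with both $\omega=0$ and $\det J=0$.

SimGD has order one, and the limiting equation of LSS has order two. We say that a trajectory *approaches* a set if its distance to the set tends to zero. "Almost every" refers to Lebesgue measure.

### 2.1 Issues with existing dynamics

Hsieh et al. (2021) showed that a large family of gradient methods inherits the attracting limit cycles of simGD. Letcher (2021) obtained non-convergence for a broader family in a zero-sum game with no local Nash equilibrium. Hart and Mas-Colell (2003) ruled out universally convergent uncoupled dynamics. Milionis et al. (2023) and Soleymani et al. (2026) found topological obstructions to making the equilibrium set a stable attractor of *all* initial conditions. None of these results excludes coupled dynamics that fail only on a null set.

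The closest positive results come from path following. The global Newton method (Branin, 1972; Smale, 1976; see also Kellogg et al., 1976) is memoryless. Its guarantee requires a start at the boundary, and it can fail from interior starts (Keenan, 1981). Homotopy methods (Chow et al., 1978) and the price process of Kamiya (1990) work from almost every start, but their equations contain the starting point. The method of Daskalakis et al. (2023) reaches a first-order equilibrium under nondegeneracy assumptions. It starts at a specified corner and maintains a discrete state.

The next theorem shows that the difficulty lies in the properties usually demanded of a rule. Let $f_0=\frac12(\|x\|^2-\|y\|^2)$.

**Theorem 1.** *Let $K$ be the unit ball, and let $H$ be a memoryless rule of any order for which the origin is asymptotically stable in the game $f_0$. Suppose that one of the following holds.*

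- *(a) $d_x=d_y=1$, and $H\ne0$ whenever $\omega\neq0$.*
- *(b) In every game, each nondegenerate critical point at which $S$ has a negative eigenvalue attracts only a null set.*
- *(c) $H$ has order one and is $C^1$, and every DNE of every game is a rest point whose linearization has only eigenvalues with negative real part.*

*Then there is a $C^\infty$ zero-sum game, equal to $f_0$ near $\partial K$ and having a DNE, with the following property. Almost every trajectory from some nonempty open set remains in $K$ and does not approach $Z$. In case (a), the DNE is the only critical point, and the limit set of each of these trajectories is a periodic orbit.*

Case (b) includes LSS. A convergent rule should therefore be expected to use the Jacobian, to accept some non-Nash critical points, and to have rest points that are not critical. The rule below does all three. Its additional rest points attract only a null set.

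## 3 Constructing the differential equation

The construction does not use the zero-sum structure, so in this section $\omega$ is any vector field and $J=D\omega$.

**Assumption 1.** The field $\omega$ is $C^2$ on a neighborhood of $K$. At each $z\in\partial K$, either $\omega(z)=0$ or $z-\epsilon\omega(z)\in\operatorname{int}K$ for some $\epsilon>0$.

This says that simGD points into $K$ at the boundary. We remove that requirement in Section 3.1. Define

$$T(z)=\sup\{t\ge0: z+t\omega(z)\in K\},\qquad s(z)=\frac1{1+T(z)},\qquad \rho(z)=\frac{(1+T(z))^d}{d}.$$

On $Z$ we have $T=\infty$ and $s=0$. Our dynamics are

$$\dot z=-h(z),\qquad h(z)=\frac1{\rho(z)}\int_0^{T(z)}\operatorname{adj}\big(I+tJ(z)\big)\,\omega(z)\,dt,\tag{1}$$

with $h=0$ on $Z$. The integral has a closed form. Write $\operatorname{adj}(I+tJ)=\sum_{k=0}^{d-1}t^kB_k(J)$, where $B_k$ is polynomial in the entries of $J$, $B_0=I$ and $B_{d-1}=\operatorname{adj}J$. Then on all of $K$,

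$$h=\sum_{k=0}^{d-1}\frac{d}{k+1}\,(1-s)^{k+1}s^{d-1-k}\,B_k(J)\,\omega.\tag{2}$$

When $T$ is small, (1) moves approximately in the direction of simGD. When $T$ is large, $h$ is close to the global Newton field $\operatorname{adj}(J)\omega$.

To see where the formula comes from, consider the homotopy path $z+t\omega(z)=a$ issued from a point $a\in K$. Its tangent in the variables $(z,t)$ is $(-\operatorname{adj}(I+tJ)\omega,\ \det(I+tJ))$. A memoryless rule does not know $a$. Equation (1) adds up the tangents of all the paths through $z$, one for each $t\in[0,T]$.

The analysis combines two known ideas. The first is that a density which the flow expands can replace a Lyapunov function (Rantzer, 2001). The second is the determinant calculation in the analytic proofs of Brouwer's theorem by Milnor (1978) and Rogers (1980). We first check that (1) is well posed. Let $U=\operatorname{int}K\setminus Z$.

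**Lemma 2.** *Under Assumption 1, $T$ is locally Lipschitz on $K\setminus Z$ and vanishes on $\partial K\setminus Z$, and $s$ is locally Lipschitz on $\operatorname{int}K$. The field $h$ is continuous and vanishes on $\partial K\cup Z$. Equation (1) has a unique solution in $K$, for all time, from every initial condition, and $U$ is invariant.*

*Proof.* For $c\in\operatorname{int}K$ and $v\in\mathbb R^d$, we have $\sup\{t\ge0:c+tv\in K\}=1/G(c,v)$, where

$$G(c,v)=\max_{\|u\|=1}\frac{\langle u,v\rangle}{\max_{a\in K}\langle u,a-c\rangle}.$$

The function $G$ is locally Lipschitz on $\operatorname{int}K\times\mathbb R^d$ and is positive for $v\ne0$. On $\operatorname{int}K$ we have $T=1/G(z,\omega)$ and $s=G(z,\omega)/(1+G(z,\omega))$, which proves the interior claims.

Near a point of $\partial K\setminus Z$, Assumption 1 gives an $\epsilon$ such that $z-\epsilon\omega(z)$ stays in $\operatorname{int}K$. There $T(z)=1/G(z-\epsilon\omega(z),\omega(z))-\epsilon$ is locally Lipschitz. A ray from an interior point leaves $K$ at the first boundary point it meets, so $T=0$ on $\partial K\setminus Z$.

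By (2), $h$ is locally Lipschitz on $K\setminus Z$, vanishes on $\partial K\cup Z$, and satisfies $\|h\|\le C\|\omega\|$. In particular it is continuous. Along a solution, $\|\frac{d}{dt}\omega\|\le C'\|\omega\|$, so no solution enters or leaves $Z$ in finite time. By the local Lipschitz property, no solution enters or leaves the rest points in $\partial K\setminus Z$ either. The remaining claims follow. ∎

Now let $X=-\rho h$ on $U$. This is the field displayed in the introduction, and it has the same orbits as (1).

**Lemma 3.** *Under Assumption 1, $\operatorname{div}X=1$ almost everywhere in $U$.*

*Proof.* Fix $t$ and put $M=\operatorname{adj}(I+tJ)$. Piola's identity for the $C^2$ map $z\mapsto z+t\omega(z)$ states that $\sum_i\partial_iM_{ij}=0$ for each $j$. Together with Jacobi's formula, it gives

$$\operatorname{div}(M\omega)=\operatorname{tr}(MJ)=\partial_t\det(I+tJ).$$

Let $z\in U$ be a point where $T$ is differentiable. By Rademacher's theorem, almost every point qualifies. Differentiating the integral that defines $X$,

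$$\operatorname{div}X=1-\det(I+TJ)-\langle\nabla T,\operatorname{adj}(I+TJ)\,\omega\rangle=1-\det\big(I+TJ+\omega\,(\nabla T)^T\big).$$

The second equality is the formula for the determinant of a rank-one update. The last matrix is the derivative of the map $R(z)=z+T(z)\omega(z)$, which takes values in $\partial K$. Let $u\ne0$ be an outer normal to a supporting hyperplane of $K$ at $R(z)$. Then $\langle u,R(\cdot)\rangle$ attains its maximum at $z$, so $u^TDR(z)=0$. Hence $\det DR(z)=0$. ∎

Call $\omega$ *tame* if its restriction to some compact neighborhood of $K$ is subanalytic. Real-analytic fields are tame, and so are continuous semialgebraic functions of $z$ and a real-analytic field.

**Theorem 4.** *Let Assumption 1 hold. For the solution $z(t)$ of (1) starting at $z_0\in U$, put $\tau(z_0)=\int_0^\infty\rho(z(t))^{-1}dt$. Then:*

- *(i) $\operatorname{vol}\{z_0\in U:\tau(z_0)>\sigma\}\le e^{-\sigma}\operatorname{vol}K$ for every $\sigma\ge0$.*
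- *(ii) Almost every trajectory approaches $Z$.*
- *(iii) If $Z$ is totally disconnected or $\omega$ is tame, almost every trajectory converges to a single point of $Z$.*

*Proof.* (i) The change of time $d\sigma=dt/\rho$ turns (1) into $dz/d\sigma=X(z)$. Let $\phi_\sigma$ be the flow of $X$ in $U$. The lifetime of the orbit of $z_0$ under this flow is $\tau(z_0)$. Indeed, if the orbit extended in $U$ to a finite time $\tau(z_0)$, then $\rho(z(t))$ would be bounded, which forces $\tau(z_0)=\infty$.

Thus $\phi_\sigma$ is defined and injective on the open set $A_\sigma=\{\tau>\sigma\}$. By Lemma 3 and Liouville's formula (Proposition 9),

$$e^{\sigma}\operatorname{vol}A_\sigma=\operatorname{vol}\phi_\sigma(A_\sigma)\le\operatorname{vol}K.$$

(ii) The boundary of $K$ is a null set and points of $Z$ do not move, so we need only consider $z_0\in U$. By (i), $\tau(z_0)<\infty$ for almost every such point. Since $T\|\omega\|\le\operatorname{diam}K$, there is $c>0$ with $1/\rho\ge c\|\omega\|^d$ on $U$. Hence $\int_0^\infty\|\omega(z(t))\|^d\,dt<\infty$. The function $t\mapsto\omega(z(t))$ is Lipschitz, so it tends to zero. By compactness, $z(t)$ approaches $Z$.

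(iii) The limit set of a trajectory is connected, which settles the first case. In the second case we show that almost every trajectory has finite length $\ell(z_0)$. By Tonelli's theorem and Proposition 9,

$$\int_U\ell=\int_0^\infty\!\!\int_{A_\sigma}\|X(\phi_\sigma z)\|\,dz\,d\sigma=\int_0^\infty e^{-\sigma}\!\int_{\phi_\sigma(A_\sigma)}\|X(z)\|\,dz\,d\sigma\le\int_U\|X\|.$$

Let $\Omega=\{(z,t):z\in U,\ 0<t<T(z)\}$ and $\Psi_i(z,t)=(z+t\omega(z),z_i)$. Then

$$\det D\Psi_i=\det\begin{bmatrix}I+tJ&\omega\\ e_i^T&0\end{bmatrix}=-e_i^T\operatorname{adj}(I+tJ)\,\omega,$$

so $\int_U|X_i|\le\int_\Omega|\det D\Psi_i|$. A solution of $\Psi_i(z,t)=(a,b)$ at which this determinant is nonzero is isolated. By tameness and Proposition 10(a), the number of such solutions is at most a constant $N$ independent of $a$, $b$ and $i$. The image $\Psi_i(\Omega)$ lies in the product of $K$ and an interval of length $\operatorname{diam}K$. The area formula therefore gives

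$$\int_U\ell\le dN\operatorname{vol}(K)\operatorname{diam}(K)<\infty.$$

A trajectory of finite length converges, and by (ii) its limit lies in $Z$ for almost every $z_0$. ∎

Thus all limit cycles, chaotic sets and non-critical rest points together attract only a null set. The local behavior is also simple.

**Theorem 5.** *Let Assumption 1 hold and let $z^*\in Z\cap\operatorname{int}K$. Then $h$ is differentiable at $z^*$, with*

$$Dh(z^*)=\det J(z^*)\,I.$$

*If $\det J(z^*)>0$, then $z^*$ is locally exponentially stable. If $\det J(z^*)<0$, then no other trajectory converges to $z^*$. In particular, every interior DNE of a zero-sum game is exponentially stable.*

*Proof.* As $z\to z^*$ we have $s(z)\to0$. By (2),

$$h(z)=\big(\operatorname{adj}J(z^*)+o(1)\big)\omega(z)=\det J(z^*)\,(z-z^*)+o(\|z-z^*\|).$$

Hence $\frac{d}{dt}\|z-z^*\|^2=-2\big(\det J(z^*)+o(1)\big)\|z-z^*\|^2$ near $z^*$. ∎

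As with LSS, the linearization has no rotational part. Suppose that all critical points are interior and nondegenerate. Then an open set of initial conditions of full measure converges exponentially to the critical points with $\det J>0$. If those points are all DNE, the flow finds local Nash equilibria, and only those, from almost every start.

### 3.1 Removing the boundary assumption

Consider now any finite number of players. Player $i$ chooses $z^i$ in a compact convex set $K_i$ and minimizes a loss $f_i$ that is $C^3$ near $K=\prod_iK_i$. We work in the affine hull of $K$, so that $K$ has nonempty interior, and set $\omega=(D_{z^i}f_i)_i$. A point $z\in K$ is a *first-order Nash equilibrium* if

$$\langle\omega(z),z-a\rangle\le0\quad\text{for all }a\in K.$$

In the interior this means $\omega(z)=0$. If each loss is convex in its player's own variable, it means that $z$ is a Nash equilibrium.

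We replace $\omega$ by a field that satisfies Assumption 1, using a smooth version of the regret map of Nash (1951). Fix the following, independently of the losses:

- a point $c\in\operatorname{int}K$;
- a finite measure $\nu$ on $K$ whose support has convex hull $K$;
- a smooth function $\chi$ that is positive on $\operatorname{int}K$ and zero on $\partial K$.

If $K$ is a polytope, take $\nu$ to be counting measure on the vertices and $\chi$ to be the product of the affine functions defining the facets. Put $r(z,a)=\max\{0,\langle\omega(z),z-a\rangle\}$ and $E(z)=\int r(z,a)^4\,d\nu(a)$, and define

$$\tilde\omega(z)=\chi(z)\omega(z)+\int r(z,a)^3(z-a)\,d\nu(a)+\frac{E(z)}{1+\langle\omega(z),z-c\rangle^2}\,(z-c).\tag{3}$$

Both $\tilde\omega(z)$ and $D\tilde\omega(z)$ are functions of $z$, $\omega(z)$ and $J(z)$ alone.

**Theorem 6.** *In every such game, almost every trajectory of (1), applied to $\tilde\omega$, approaches the set of first-order Nash equilibria. Every first-order Nash equilibrium is a rest point, and each interior one with $\det J>0$ is exponentially stable. If $K$ is a polytope and the losses are real-analytic, almost every trajectory converges to a single first-order Nash equilibrium.*

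*Proof.* The field $\tilde\omega$ is $C^2$. Since the support of $\nu$ has convex hull $K$, we have $E(z)=0$ exactly when $z$ is a first-order Nash equilibrium. At such a point all three terms of (3) vanish. Elsewhere, the inequality $|u|/(1+u^2)\le\frac12$ gives

$$\langle\omega,\tilde\omega\rangle\ge\chi\|\omega\|^2+E-\tfrac12E>0.$$

So the zeros of $\tilde\omega$ in $K$ are exactly the first-order Nash equilibria.

At a boundary point with $E>0$, (3) has the form $m(z-c')$ with $m>0$. Here $c'$ is an average of points of $K$ that gives positive weight to $c$, so $c'\in\operatorname{int}K$. Thus Assumption 1 holds with $\epsilon=1/m$.

At an interior zero, the last two terms of (3) are $O(\|\omega\|^3)$, so $D\tilde\omega=\chi J$. For a polytope, $\tilde\omega$ is a semialgebraic function of $(z,\omega(z))$, and is therefore tame when the losses are analytic. Theorems 4 and 5 now give all the claims. ∎

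## 4 Discrete-time approximation

Small discretization errors can create attractors in a flow that preserves volume. Strict expansion is robust to such errors. We use this to show that Euler's method keeps the guarantee, even when $J$ is replaced by finite differences. For simplicity we return to the unmodified field and work on a ball.

**Assumption 2.** The set $K$ is the unit ball, $\omega$ is $C^2$ near $K$, and $\langle\omega(z),z\rangle>0$ on $\partial K$.

This implies Assumption 1 and $Z\subset\operatorname{int}K$. On $K\setminus Z$,

$$T=\frac{\sqrt{\langle z,\omega\rangle^2+\|\omega\|^2(1-\|z\|^2)}-\langle z,\omega\rangle}{\|\omega\|^2}.\tag{4}$$

The radicand is positive there, so $T$ is $C^2$. If $\det(I+tJ)=\sum_kc_kt^k$, the identity $(I+tJ)\operatorname{adj}(I+tJ)=\det(I+tJ)I$ gives $B_k=c_kI-JB_{k-1}$. This yields the following procedure.

> **Algorithm 1** (Volume-expanding iteration)
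>
> **Input:** step size $\gamma$ and mesh $\delta$. Draw $z_0$ uniformly from $K$.
>
> For $n=0,1,2,\dots$
>
> 1. Set $v_0=\omega(z_n)$. Let $\hat J$ have columns $(\omega(z_n+\delta e_j)-v_0)/\delta$.
> 2. Compute $s=1/(1+T(z_n))$ from (4), with $s=0$ if $v_0=0$.
> 3. Compute the coefficients $c_k$ of $\det(I+t\hat J)$. Set $v_k=c_kv_0-\hat Jv_{k-1}$ for $1\le k<d$.
> 4. Set $z_{n+1}=z_n-\gamma\sum_{k=0}^{d-1}\frac{d}{k+1}(1-s)^{k+1}s^{d-1-k}v_k$.

Each iteration uses $d+1$ gradient evaluations and $O(d^3)$ arithmetic operations. Only $z_n$ is carried to the next iteration.

### 4.1 Long-term behavior of the discrete-time approximation

**Theorem 7.** *Let Assumption 2 hold.*

- *(i) Fix $\varepsilon>0$ and put $\kappa=(1+2/\varepsilon)^d$. For all sufficiently small $\gamma$ and $\delta$, the iterates remain in $K$, and for every $n$,*

$$\Pr\Big(\min_{0\le j\le n}\|\omega(z_j)\|\ge\varepsilon\Big)\le\kappa\Big(1+\frac{d\gamma}{2\kappa}\Big)^{-n}.$$

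- *(ii) Suppose all critical points are nondegenerate. For all sufficiently small $\gamma$ and $\delta$, the iterates almost surely converge to a critical point with $\det J>0$, eventually at a geometric rate.*

*Proof.* Write the update as $\Phi(z)=z-\gamma\hat h(z)$, where $\hat h$ is (2) with $\hat J$ in place of $J$. As $\delta\to0$, we have $\hat J\to J$ in $C^1(K)$. By Lemma 2, $s$ is Lipschitz on $K$. So $\hat h$ has a Lipschitz constant $\Lambda$ that is uniform for small $\delta$. Since $\hat h=0$ on $\partial K$, we get $\|\hat h(z)\|\le\Lambda\operatorname{dist}(z,\partial K)$. For $\gamma\Lambda\le\frac12$, the map $\Phi$ is therefore bi-Lipschitz and sends $K$ into $K$.

(i) Let $K_\varepsilon=\{z\in K:\|\omega(z)\|\ge\varepsilon\}$. On this set $1/d\le\rho\le\kappa/d$, and $\rho\hat h\to\rho h$ in $C^1$. By Lemma 3, $\operatorname{div}(\rho\hat h)\le-\frac34$ on $K_\varepsilon$ for small $\delta$. For small $\gamma$, the segment from $z\in K_\varepsilon$ to $\Phi(z)$ lies in $K_{\varepsilon/2}$, where $\rho$ is $C^2$. Taylor's theorem gives, uniformly on $K_\varepsilon$,

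$$\rho(\Phi z)\det D\Phi(z)=\rho(z)-\gamma\operatorname{div}(\rho\hat h)(z)+O(\gamma^2)\ge\rho(z)+\frac\gamma2\ge\Big(1+\frac{d\gamma}{2\kappa}\Big)\rho(z).$$

Let $E_n$ be the set of $z_0$ with $z_0,\dots,z_n\in K_\varepsilon$. Changing variables $n$ times,

$$\Big(1+\frac{d\gamma}{2\kappa}\Big)^n\frac{\operatorname{vol}E_n}{d}\le\int_{\Phi^n(E_n)}\rho\le\frac{\kappa}{d}\operatorname{vol}K.$$

(ii) The set $Z$ is finite. By the expansion in the proof of Theorem 5, there is $r>0$ such that the balls $B(z^*,2r)$, $z^*\in Z$, are disjoint and lie in $K$, and on each of them, for all small $\delta$,

$$\|\hat h(z)-\lambda(z-z^*)\|\le\tfrac12|\lambda|\,\|z-z^*\|,\qquad\lambda=\det J(z^*).$$

Take $\gamma$ so small that $\gamma|\lambda|\le1$ at every critical point and $\gamma\sup\|\hat h\|\le r$.

If $\lambda>0$, then on this ball $\Phi$ multiplies the distance to $z^*$ by at most $1-\gamma\lambda/2$. An orbit that enters the ball converges geometrically. If $\lambda<0$, then $\Phi$ multiplies the distance by at least $1+\gamma|\lambda|/2$. No orbit then enters the open ball $B(z^*,r)$ from outside, and every orbit starting in it, other than $z^*$, leaves.

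Every remaining orbit eventually stays outside all the balls $B(z^*,r)$, and hence in $K_\varepsilon$ for an $\varepsilon>0$ determined by $r$. By (i), the points whose orbits stay in $K_\varepsilon$ forever form a null set. Its preimages under the bi-Lipschitz maps $\Phi^n$ are also null. ∎

Theorem 1(b) prevents a memoryless flow from also discarding the non-Nash points. An algorithm that can jump is not subject to that obstruction. Since almost every run converges, it is enough to restart the runs that end at the wrong point.

**Corollary 8.** *Consider a zero-sum game satisfying Assumption 2 in which $J$ and $S$ are nonsingular at every critical point. Modify Algorithm 1 to draw a fresh uniform point whenever $\|\omega(z_n)\|\le\eta$ and $\hat J+\hat J^T$ is not positive definite. Let $\eta$, $\gamma$ and $\delta$ be sufficiently small. If $K$ contains a DNE, the iterates almost surely converge to a DNE. Otherwise they almost surely restart infinitely often.*

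*Proof.* For small $\eta$ and $\delta$, the set $\{\|\omega\|\le\eta\}$ is covered by balls around the critical points on which $\hat J+\hat J^T\succ0$ exactly when the center is a DNE. By Theorem 7(ii), each run almost surely is interrupted or converges to a DNE. A run that starts close enough to a DNE stays close and is never interrupted. So if a DNE exists, the independent runs each succeed with the same positive probability. ∎

## 5 Examples

### 5.1 A 2-D example

In the plane $\operatorname{adj}(I+tJ)=I+t\operatorname{adj}J$. In $U$, equation (1) therefore has the same orbits as

$$\dot z=-\omega(z)-\tfrac12T(z)\operatorname{adj}(J(z))\,\omega(z).\tag{5}$$

This is simGD with one adjustment term.

Consider an almost bilinear game of the kind studied by Hsieh et al. (2021). On the disc of radius 5, let

$$f(x,y)=600\,xy+g(x)-g(y),\qquad g'(u)=u-5u^3+u^5.$$

Since $|g'(u)|\le501|u|$ for $|u|\le5$, the origin is the only critical point. It is a DNE. Moreover,

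$$\langle\omega(z),z\rangle=\|z\|^2-5(x^4+y^4)+x^6+y^6$$

is negative when $\|z\|=1$ and positive when $\|z\|=5$. SimGD is trapped in the annulus between these circles, which covers 96% of the disc, and approaches a periodic orbit there. By Theorem 4, (1) converges to the Nash equilibrium from almost every point of the disc.

### 5.2 Finite games

In the mixed extension of a finite game, $K$ is a product of simplices and the losses are multilinear. Theorem 6 shows that *in every finite game, with any number of players, almost every trajectory converges to a Nash equilibrium*. This includes the degenerate game used by Milionis et al. (2023). The theorem also gives convergence to a first-order equilibrium in the quadratic zero-sum game of Soleymani et al. (2026). Their obstructions concern stable attraction of all initial conditions, which we do not claim.

## 6 Discussion

We have shown that one memoryless second-order equation reaches first-order equilibrium from almost every start in every smooth game. Together with Theorem 1, this answers the question about limit cycles left by Mazumdar et al. (2019). A memoryless flow can repel the non-Nash critical points, as LSS does, or it can eliminate non-convergence, as (1) does. No such flow that stabilizes the Nash equilibria can do both in all zero-sum games.

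Our results do not give fast convergence. The bound in Theorem 4(i) is measured in the time of the unbounded field $X$, and the bound in Theorem 7 is exponential in $d$. In the worst case an exponential cost is unavoidable for constrained zero-sum games, even with higher derivatives (Bernasconi et al., 2026). The dynamics are also coupled, since each player's motion depends on all the losses. We have not treated noisy gradients or tested the algorithm numerically.

Two structural questions remain. The proof of Theorem 1 shows that a convergent rule must, in some game, be attracted to a saddle with any prescribed Hessian of signature $(d_x,d_y)$. In the plane these are exactly the Hessians with $\det J>0$, so our selection cannot be improved there. In higher dimensions $\det J>0$ fixes only the parity of the number of negative eigenvalues, and we do not know whether more can be achieved. We also do not know whether non-critical rest points are necessary when $d\ge3$.

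## Appendix A. Counter-examples for other dynamics

We prove Theorem 1. Let $B(a)$ be the open ball of radius $a$ about the origin. By stability, there is $a\in(0,\frac12)$ such that, in the game $f_0$, trajectories starting in $B(a)$ stay in $B(\frac12)$.

This trap survives changes to the game near the origin. Suppose that $f=f_0$ on a neighborhood of $\{a/2\le\|z\|\le\frac12\}$, and that the critical points of $f$ in $B(\frac12)$ are nondegenerate. Then

$$\text{in the game }f,\text{ every trajectory starting in }B(a)\text{ stays in }B(\tfrac12).\tag{6}$$

Indeed, after its most recent visit to $\{\|z\|\le a/2\}$, or after time zero if there was none, the trajectory coincides with a trajectory of the game $f_0$ started in $B(a)$.

*Proof of case (a).* We twist the game so many times that no trajectory can reach the center.

**Step 1: winding numbers.** The arguments of $H$ with $Df\neq0$ form the product of $\mathbb R^2\setminus\{0\}$ and a convex set, and $H$ does not vanish on them. Hence there is an integer $m$ such that, along every loop of these arguments, the winding number of $H$ is $m$ times that of $Df$. Around a circle centered at the origin, $Df_0=(x,-y)$ has winding number $-1$. By Proposition 10(b), $H$ has winding number $1$ around this circle in the game $f_0$. So $m=-1$.

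**Step 2: the game.** Let $\beta$ be a smooth function equal to $1$ near $[0,a/4]$ and to $0$ near $[a/2,\infty)$. In polar coordinates, define

$$f_n=\tfrac12r^2\cos\big(2\theta+2\pi n\beta(r)\big),\qquad n=0,1,2,\dots$$

This is $f_0$ composed with a diffeomorphism fixing the origin. It equals $f_0$ outside a compact subset of the interior of the annulus $A=\{a/4\le r\le a/2\}$. The origin is thus its only critical point, and is a DNE.

On the segment $\theta=0$ in $A$, with $u=2\pi n\beta(r)$,

$$Df_n=r\,\big(\cos u-\pi nr\beta'(r)\sin u,\ -\sin u\big).$$

Shrinking the term containing $\beta'$ to zero never produces the zero vector and does not change the endpoints. So $Df_n$ makes $n$ full turns along the segment, while $Df_0$ makes none. Traverse the segment in the game $f_n$ and return in the game $f_0$. This is a loop of arguments of $H$, and by Step 1 the winding number of $H$ along it is $\pm n$.

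**Step 3: the angle of the velocity.** In the game $f_n$, the vector field has no zero in $A$ and winds once around each centered circle. Its polar components $(\dot r,\dot\theta)$ therefore wind zero times, and have a continuous angle $\alpha_n:A\to\mathbb R$. Normalize so that $\alpha_n=\alpha_0$ on the outer circle. By Step 2, $\alpha_n=\alpha_0\pm2\pi n$ on the inner circle. Along any path from the outer circle to the inner one, $\alpha_n$ thus changes by at least $2\pi n-2\max_A|\alpha_0|$ in absolute value.

**Step 4: no trajectory crosses.** Suppose a trajectory passes from the outer circle to the inner one. Take a piece of it that meets these circles only at its endpoints, and lift it to the strip $[a/4,a/2]\times\mathbb R$ with coordinates $(r,\theta)$. This gives a regular $C^1$ arc $c:[0,1]\to\mathbb R^2$. The arc is simple, since otherwise the trajectory would be periodic and would return to the outer circle within this piece.

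We use the secant argument of Hopf (1935). The direction of $c(t')-c(t)$ extends continuously to the triangle $0\le t\le t'\le1$, and equals the tangent direction on the diagonal. The total turning of the tangent therefore equals the turning of the secant along the two sides $t=0$ and $t'=1$. On these sides the secant has nonpositive $r$-component, so it stays in a closed half-circle. Hence $\alpha_n$ changes by at most $\pi$ along the arc. For large $n$ this contradicts Step 3.

For such $n$, by (6), every trajectory starting in $\{a/2<r<a\}$ stays in the compact set $\{a/4\le r\le\frac12\}$, which contains no rest point. By the Poincaré–Bendixson theorem, its limit set is a periodic orbit. ∎

*Proof of cases (b) and (c).* In the spirit of Letcher (2021), we leave the dynamics only one critical point to converge to, and choose it to be one that they avoid.

Let $P=\operatorname{diag}(I_{d_x},-I_{d_y})$, and let $Q$ be any symmetric matrix with the same signature. By Sylvester's law, $Q=L^TPL$ for some invertible $L$. Changing the sign of a row if needed, we may assume $\det L>0$. By polar decomposition, $L=e^{L_1}e^{L_2}$ for real matrices $L_1,L_2$. Multiply each linear field $z\mapsto L_jz$ by a smooth cutoff that equals one near the origin and has compact support in $B(a/2)$. Composing the two time-one maps gives a diffeomorphism $\psi$ with $\psi(0)=0$ and $D\psi(0)=L$, equal to the identity outside a compact subset of $B(a/2)$.

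Fix $q$ with $\|q\|=\frac34$, and a smooth cutoff $\zeta$ that equals one near $q$ and is supported within distance $\frac18$ of $q$. Define

$$f(z)=f_0(\psi(z))-\zeta(z)\,\langle Df_0(q),z-q\rangle.$$

This game equals $f_0$ near $\partial K$ and has a DNE at $q$. Its only critical point with $\|z\|\le\frac12$ is the origin, where $f=0$ and the Hessian is $Q$. By (6), a trajectory from $B(a)$ approaches $Z$ only if it converges to the origin. It remains to choose $Q$ so that the origin attracts a null set.

In case (b), obtain $Q$ from $P$ by exchanging a diagonal entry $1$ with a diagonal entry $-1$. Then $S(0)$ has a negative eigenvalue, and the hypothesis applies.

In case (c), write the rule as $H(z,u,p)$ with $u=f(z)$ and $p=Df(z)$. Every $b\in\operatorname{int}K$ is a DNE of $f_0(\cdot-b)$, so $H(b,0,0)=0$ for all such $b$. The linearization at the origin in the game $f$ is therefore $-MQ$, where $M=D_pH(0,0,0)$. Stability for $Q=P$ gives $\operatorname{tr}(MP)>0$, so some diagonal entry $M_{ii}$ is nonzero. Take $Q$ diagonal, with $Q_{ii}$ large in absolute value and opposite in sign to $M_{ii}$, and with the other entries $\pm1$ chosen to give signature $(d_x,d_y)$. Then $\operatorname{tr}(-MQ)>0$, so $-MQ$ has an eigenvalue with positive real part. Proposition 10(c) completes the proof. ∎

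## Appendix B. Useful propositions

**Proposition 9** (Liouville's formula for Lipschitz fields). *Let $X$ be locally Lipschitz on an open set, with $\operatorname{div}X=c$ almost everywhere for a constant $c$, and let $\phi_\sigma$ be its flow. Then $\operatorname{vol}\phi_\sigma(E)=e^{c\sigma}\operatorname{vol}E$ for every Borel set $E$ in the domain of $\phi_\sigma$.*

*Proof.* By inner regularity, we may assume that $E$ is compact. Near the compact set swept out by $E$ up to time $\sigma$, fine mollifications of $X$ are smooth and have divergence exactly $c$. Their time-$\sigma$ maps multiply volume by $e^{c\sigma}$, and converge to $\phi_\sigma$ uniformly on $E$ by Grönwall's inequality. Every neighborhood of $\phi_\sigma(E)$ thus has volume at least $e^{c\sigma}\operatorname{vol}E$, which proves one inequality. Applying it to $-X$ and $\phi_\sigma(E)$ proves the other. ∎

**Proposition 10.** *The following results are standard.*

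- *(a) (van den Dries and Miller, 1996.) The globally subanalytic sets include the semialgebraic sets and the bounded subanalytic sets, and are closed under Boolean operations, products and projections. If $W\subset\mathbb R^m\times\mathbb R^n$ is globally subanalytic, the number of connected components of $\{v:(u,v)\in W\}$ is bounded uniformly in $u$.*
- *(b) (Krasnosel'skii and Zabreiko, 1984.) An asymptotically stable rest point of a locally Lipschitz planar vector field has index one.*
- *(c) (A consequence of the center-stable manifold theorem; Shub, 1987.) If the linearization of a $C^1$ vector field at a rest point has an eigenvalue with positive real part, the initial conditions whose trajectories converge to that point form a null set.*
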